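# Solution sets of metrically multi-regular systems of scalar Lipschitz equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metrically regular system of three Lipschitz equations in four unknowns can have an isolated solution, so the dimension count in Lyusternik's theorem does not follow from metric regularity. We show that the metric multi-regularity of Dmitruk and Kruger restores it. For a multi-regular system of $n$ scalar Lipschitz equations on a Banach space, every tangent space to the solution set has codimension exactly $n$ and is the common kernel of Clarke subgradients of the equations. In particular, an underdetermined system has no isolated solutions. Where a tangent space exists, the system stays solvable under small continuous perturbations. If the equations are B-differentiable, a dense open part of the solution set is locally a Lipschitz manifold of codimension $n$. If they are locally Lipschitz semialgebraic functions of a strictly differentiable mapping, the solution mapping has a Lipschitz selection through the reference point.

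**Keywords:** metric regularity; metric multi-regularity; Lyusternik theorem; tangent space; Lipschitz selection

**AMS Subject Classification:** 49J52; 49J53; 47J07; 90C31

## 1. Introduction

Lyusternik's theorem says two things about $n$ smooth equations whose derivative at a solution is surjective. It estimates the distance to the solution set, and it identifies the tangent space to this set as a subspace of codimension $n$. The first assertion has grown into the theory of metric regularity (see [8, 11]). The present paper concerns the second.

Let $X$ be a Banach space, let $f=(f_1,\dots,f_n):X\to\mathbb R^n$ be Lipschitz near $x^\circ$, and let $f(x^\circ)=0$. Put $Z=f^{-1}(0)$. Recall that $f$ is *metrically regular* near $x^\circ$ if there exist $\kappa,\delta>0$ such that
$$d(x,f^{-1}(y))\le\kappa\|y-f(x)\|,\qquad \forall x\in B_\delta(x^\circ),\ y\in B_\delta. \tag{1}$$

This property does not control the size of $Z$ from either side. The radial extension of the Hopf fibration is a metrically regular Lipschitz mapping $\mathbb R^4\to\mathbb R^3$ with a single zero. Csörnyei [5], answering a question from [3], constructed a metrically regular Lipschitz mapping $\mathbb R^3\to\mathbb R^2$ that vanishes on a plane.

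Positive results use additional information. Level sets of a single equation, mainly in the plane, are described in [14]. Under the full rank condition on the generalized Jacobian one has the theorems of Clarke [4] and Pourciau [13], and the continuous right inverse of Arutyunov, Izmailov and Zhukovskiy [1]. Dontchev [9] obtains continuous selections under a convexity assumption.

Dmitruk and Kruger [6, 7] introduced a stronger form of (1), in which each equation is translated separately. The mapping $f$ is *metrically multi-regular* near $x^\circ$ if there exist $\kappa,\delta>0$ such that
$$\inf\{\|h\|:\ f_i(x_i+h)=y_i,\ i=1,\dots,n\}\le\kappa\max_i|y_i-f_i(x_i)| \tag{2}$$
for all $x_1,\dots,x_n\in B_\delta(x^\circ)$ and $y\in B_\delta$. For strictly differentiable $f$, both (1) and (2) amount to surjectivity of the derivative [7, Corollaries 2.7 and 5.12]. The two properties can therefore differ only in the nonsmooth case. We ask what this difference means for the solution set, a question that does not seem to have been considered:

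*Do $n$ multi-regular scalar equations cut out a set of codimension $n$? In particular, can an underdetermined multi-regular system have an isolated solution?*

For a multi-regular Lipschitz mapping $f$ as above, we prove the following.

(i) Every tangent space to $Z$ at $x^\circ$, and even every limiting tangent space, has codimension $n$ and is the common kernel of Clarke subgradients of $f_1,\dots,f_n$. Hence $x^\circ$ is not isolated when $\dim X>n$ (Section 4).

(ii) If $Z$ has a tangent space at $x^\circ$, the system remains solvable under small continuous perturbations, at any rate below its rate of multi-regularity (Section 4).

(iii) If $f$ is B-differentiable at the solutions near $x^\circ$, then $Z$ is a Lipschitz manifold of codimension $n$ near a generic one of them (Section 5).

(iv) If $f$ is a locally Lipschitz semialgebraic, or definable, function of a strictly differentiable mapping, then $h$ in (2) can be chosen as a Lipschitz function of $(x_1,\dots,x_n,y)$ vanishing at $(x^\circ,\dots,x^\circ,0)$ (Section 6).

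No differentiability of $f$ is assumed in (i) and (ii). All four statements fail under (1) alone, and their hypotheses do not imply the full rank condition (Examples 4.5 and 4.6). It is essential that the components be scalar, since for a single vector component multi-regularity is just (1). We make no claim about the dimension of a solution set that has no limiting tangent space.

The main step is in Section 3. Each equation is written as a pair of inequalities, and each inequality is replaced by an infimum of its translates. Multi-regularity survives this operation, whereas metric regularity need not. If the solution set is a subspace, the operation also leaves it unchanged. After $2n$ such steps and a rescaling, all the functions are concave, and the Hahn–Banach theorem supplies the missing linearization.

Closed balls are denoted by $B_\rho(x)$, with $B_\rho=B_\rho(0)$. The space $\mathbb R^n$ carries the maximum norm. As in [7], $\hat r=\hat r[f](x^\circ)$ is the supremum of $1/\kappa$ over all $\kappa$ for which (2) holds with some $\delta$. The Clarke subdifferential is denoted by $\partial f_i$. All statements about $f$ are local, so we assume that $f$ is Lipschitz on $X$ with constant $\ell$.

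## 2. Multi-regularity and paired inequalities

Let $c>0$. A family $g=(g_i^\sigma)$, $1\le i\le n$, $\sigma\in\{+,-\}$, of real Lipschitz functions on a Banach space $X$ is called a *$c$-system* if:

(P) $g_i^++g_i^-\le0$ for every $i$;

(D) for any signs $\sigma_i$, any points $x_i\in X$ and any $t>0$,
$$\inf_{\|h\|\le t}\ \max_i\,[g_i^{\sigma_i}(x_i+h)-g_i^{\sigma_i}(x_i)]\le-ct .$$

Put
$$m_g=\max_{i,\sigma}g_i^\sigma,\qquad S(g)=\{m_g\le0\},\qquad W_k=\{x:\ g_i^\pm(x)\le0\ \text{ for all } i\ne k\}.$$
Thus $S(g)$ is the solution set of the generalized equations $0\in[g_i^+(x),-g_i^-(x)]$.

A mapping $F:X\to\mathbb R^n$ is called *$c$-regular* if the functions $g_i^\sigma=\sigma F_i$ form a $c$-system. In this case $m_g=\|F\|$ and $S(g)=F^{-1}(0)$.

We use Ekeland's principle in the following form. Let $\theta$ be continuous and bounded below on a closed set $C$, let $x\in C$, and let $c'>0$. Then some $\bar x\in C$ minimizes $\theta+c'\|\cdot-\bar x\|$ on $C$ and satisfies $\theta(\bar x)+c'\|\bar x-x\|\le\theta(x)$.

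**Lemma 2.1:** *Let $g$ be a $c$-system.*

*(i) $c\,d(x,S(g))\le\max\{m_g(x),0\}$ for all $x\in X$.*

*(ii) For any $k$, $\sigma$, $w\in W_k$, $x\in X$, $\tau>0$ and $c'\in(0,c)$, there is $w'\in W_k$ such that*
$$c'\|w'-w\|<\tau,\qquad g_k^\sigma(x+w')\le g_k^\sigma(x+w)-\tau .$$

*(iii) If $g_i^{\sigma_i}$ has Fréchet derivative $b_i$ at $x_i$, $i=1,\dots,n$, then every convex combination of $b_1,\dots,b_n$ has norm at least $c$.*

**Proof:** (i) Let $m_g(u)>0$. Choose $\sigma_i$ so that $g_i^{\sigma_i}(u)$ is the larger value in the $i$th pair. By (P), the other $n$ functions are nonpositive at $u$. Continuity and (D) give
$$\inf_{\|h\|\le t}m_g(u+h)\le m_g(u)-ct$$
for all small $t$. Hence, for $c'<c$, an Ekeland point of $\max\{m_g,0\}$ must lie in $S(g)$. Now let $c'\uparrow c$.

(ii) Put $b=g_k^\sigma(x+w)-\tau$. Replace $g_k^\sigma$ by $g_k^\sigma(x+\cdot)-b$ and $g_k^{-\sigma}$ by $g_k^{-\sigma}(x+\cdot)+b$. The new family is a $c$-system, and its maximum at $w$ equals $\tau$. Apply (i).

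(iii) Dividing (D) by $t\downarrow0$ gives $\inf_{\|h\|\le1}\max_i b_i(h)\le-c$, which implies the assertion. □

Applying (i) to $(F_i(x_i+\cdot)-y_i)_i$ shows that a $c$-regular mapping satisfies (2) with $\kappa=1/c$ for all $x_i$ and $y$. Conversely, magnifying a multi-regular mapping produces an $\hat r$-regular one.

To state this in infinite dimensions, fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and let $\tilde X$ be the ultrapower of $X$ (see [10]). It is the Banach space of classes $[h_j]$ of bounded sequences, with norm $\lim_{\mathcal U}\|h_j\|$. It contains $X$ as the constant sequences, and equals $X$ if $\dim X<\infty$.

A closed subspace $L\subset X$ gives a closed subspace $\tilde L\subset\tilde X$, with $d([h_j],\tilde L)=\lim_{\mathcal U}d(h_j,L)$. Thus $X/L$ embeds isometrically in $\tilde X/\tilde L$. By compactness, the embedding is onto when $\dim X/L<\infty$.

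Recall that $f$ is *B-differentiable* at $z$ [15] if $f(z+h)=f(z)+f'(z;h)+o(\|h\|)$ with $f'(z;\cdot)$ positively homogeneous. For Lipschitz mappings in finite dimensions this is directional differentiability.

**Lemma 2.2:** *Let $f$ be multi-regular near $x^\circ$.*

*(i) If $x_{ij}\to x^\circ$ as $j\to\infty$ for each $i$, and $0<t_j\to0$, then*
$$F_i([h_j])=\lim_{\mathcal U}\frac{f_i(x_{ij}+t_jh_j)-f_i(x_{ij})}{t_j} \tag{3}$$
*defines an $\hat r$-regular mapping $F:\tilde X\to\mathbb R^n$.*

*(ii) If $f$ is B-differentiable at $x^\circ$, then $f'(x^\circ;\cdot)$ is $\hat r$-regular on $X$.*

**Proof:** The quotients $f_i^j(h)=[f_i(x_{ij}+t_jh)-f_i(x_{ij})]/t_j$ are $\ell$-Lipschitz. Fix $c\in(0,\hat r)$ and $R,t>0$. For all large $j$, all $u_i\in B_R$ and all signs $\sigma_i$, condition (2) provides $h\in B_t$ with
$$f_i^j(u_i+h)=f_i^j(u_i)-\sigma_ict,\qquad i=1,\dots,n.$$
Pass to the limit along $\mathcal U$ in case (i). In case (ii), take $x_{ij}=x^\circ$ and use uniform convergence on bounded sets. Finally, let $c\uparrow\hat r$. □

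## 3. Systems whose solution set is a subspace

For $u,v\in\mathbb R^n$ put
$$\mu(u,v)=\max_{i,\sigma}\min\{\sigma u_i,\sigma v_i\}.$$
This function is 1-Lipschitz in each argument, and
$$\mu(u,v)\le\|(1-s)u+sv\|,\qquad 0\le s\le1. \tag{4}$$

**Theorem 3.1:** *Let $F:X\to\mathbb R^n$ be $c$-regular and let $L$ be a closed subspace of $X$.*

*(i) If $F$ vanishes on $L$, then $\operatorname{codim}L\ge n$.*

*(ii) If $F^{-1}(0)=L$, then $\operatorname{codim}L=n$. Moreover, there is a continuous linear surjection $A=(a_1,\dots,a_n):X\to\mathbb R^n$ with kernel $L$ such that, for all $h\in X$,*
$$\mu(Ah,F(h))\ge c\,d(h,L), \tag{5}$$
$$a_i(h)\le\sup_{x\in X,\ t>0}\frac{F_i(x+th)-F_i(x)}t . \tag{6}$$

The proof uses the following operation. For a Lipschitz function $\phi$ vanishing on $L$, define
$$\underline\phi(x)=\inf_{l\in L}\phi(x+l),\qquad
\phi^\flat(h)=\inf_{x\in X}[\phi(x+h)-\underline\phi(x)]=\inf_{x\in X}[\underline\phi(x+h)-\underline\phi(x)].$$
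The two formulas for $\phi^\flat$ agree because $\underline\phi$ is invariant under translations by $L$. Both new functions are finite, have the Lipschitz constant of $\phi$, vanish on $L$, and are $L$-invariant. The first formula with $x=0$ gives $\phi^\flat\le\phi$. The second gives
$$\phi^\flat(h+h')\ge\phi^\flat(h)+\phi^\flat(h'). \tag{7}$$

**Lemma 3.2:** *Let $g$ be a $c$-system whose functions all vanish on $L$. Let $g'$ be obtained by replacing one function $\phi=g_k^\sigma$ with $\phi^\flat$. Then $g'$ is a $c$-system. If $S(g)=L$, then $S(g')=L$.*

**Proof:** Condition (P) holds because $\phi^\flat\le\phi$. Given $x_k$ and $\varepsilon>0$, choose $x$ within $\varepsilon$ of attaining the first infimum defining $\phi^\flat(x_k)$. Then
$$\phi^\flat(x_k+h)-\phi^\flat(x_k)\le\phi(x+x_k+h)-\phi(x+x_k)+\varepsilon\qquad\text{for all }h .$$
So (D) for $g'$ follows from (D) for $g$, with the $k$th point moved to $x+x_k$ and the other points unchanged.

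Suppose now that $S(g)=L$. Consider the closed set
$$C=\{w\in W_k:\ g_k^{-\sigma}(w)\le0\}.$$
By (P) and the equality $S(g)=L$,
$$C\setminus L=\{w\in W_k:\ \phi(w)>0\}.$$
Thus $C\setminus L$ is relatively open in $W_k$, and $\phi\ge0$ on $C$.

Fix $w\in C$, $x\in X$ and $c'\in(0,c)$. Since $\phi$ is Lipschitz and nonnegative on $C$, the function $\phi(x+\cdot)$ is bounded below on $C$. Ekeland's principle gives $\bar w\in C$ that minimizes $\phi(x+\cdot)+c'\|\cdot-\bar w\|$ on $C$ and satisfies
$$\phi(x+\bar w)+c'\|\bar w-w\|\le\phi(x+w).$$
If $\bar w\notin L$, then $C$ is a neighbourhood of $\bar w$ in $W_k$. Lemma 2.1(ii), applied at $\bar w$ with small $\tau$, then contradicts the minimality. Hence $\bar w\in L$, and
$$\phi(x+w)\ge\underline\phi(x)+c'\,d(w,L).$$
Since $x$ is arbitrary, $\phi^\flat>0$ on $C\setminus L$. Every point of $S(g')$ lies in $C$ and satisfies $\phi^\flat\le0$, so it belongs to $L$. The opposite inclusion is clear. □

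**Proof of Theorem 3.1:** Suppose that $F$ vanishes on $L$. Apply Lemma 3.2 to each of the $2n$ functions $\sigma F_i$ in turn. The functions $g_i^\sigma=(\sigma F_i)^\flat$ then form a $c$-system. Define
$$p_i^\sigma(h)=\lim_{m\to\infty}2^mg_i^\sigma(2^{-m}h).$$
By (7) the sequence is nonincreasing, and it is bounded by the Lipschitz property. The limit $p_i^\sigma$ is Lipschitz, $L$-invariant and superadditive, and satisfies $p_i^\sigma(2h)=2p_i^\sigma(h)$. Hence it is concave and positively homogeneous. Also $p_i^\sigma\le\sigma F_i$.

The family $p$ is a $c$-system. Indeed, the family rescaled by a fixed $m$ is a $c$-system and majorizes $p$. At any prescribed points $x_1,\dots,x_n$ its values are arbitrarily close to those of $p$ when $m$ is large. This gives (D) as in Lemma 3.2.

By (P), the concave function $p_i^+$ lies below the convex function $-p_i^-$. The Hahn–Banach sandwich theorem gives $a_i\in X^*$ with
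$$p_i^+\le a_i\le-p_i^-,\qquad\text{that is,}\qquad p_i^\sigma\le\sigma a_i\ \text{ for both signs}. \tag{8}$$
In particular, $a_i$ vanishes on $L$.

(i) Suppose that $E=X/L$ has dimension less than $n$. Regard $p$ as a $c$-system on $E$. Let $D_i\subset E^*$ be the closure of the set of gradients of $p_i^+$ and $p_i^-$ at their points of differentiability.

By (8), $\sigma a_i$ is a supergradient of $p_i^\sigma$ at $0$. It therefore belongs to $\operatorname{conv}D_i$ by [16, Theorem 25.6]. As this holds for both signs, $0\in\operatorname{conv}D_i$ for every $i$.

Bárány's colourful Carathéodory theorem [2] states that, if $d+1$ subsets of $\mathbb R^d$ each contain $0$ in their convex hulls, then one can choose a point from each so that the convex hull of the chosen points contains $0$. Thus $0\in\operatorname{conv}\{b_1,\dots,b_n\}$ for some $b_i\in D_i$. This contradicts Lemma 2.1(iii), whose conclusion passes to limits of gradients.

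(ii) If $F^{-1}(0)=L$, then $S(g)=L$ by Lemma 3.2. Lemma 2.1(i) gives $m_g(h)\ge c\,d(h,L)$. This inequality survives rescaling, so
$$\max_{i,\sigma}p_i^\sigma(h)\ge c\,d(h,L).$$
Since $p_i^\sigma\le\min\{\sigma a_i,\sigma F_i\}$, we obtain (5). By (4), $\ker A=L$, so $\operatorname{codim}L\le n$. Together with (i), this proves that $\operatorname{codim}L=n$ and that $A$ is surjective.

Finally, let $q_i(h)$ be the right-hand side of (6) and put $\phi=-F_i$. Since $\underline\phi\le\phi$, we have $\phi^\flat(th)\ge-tq_i(h)$ for $t>0$. Hence $a_i\le-p_i^-\le q_i$. □

## 4. Tangent spaces and Lyusternik's theorem

A closed subspace $L$ is a *limiting tangent space* to $Z$ at $x^\circ$ if there are $z_j\in Z$ with $z_j\to x^\circ$, and $t_j\downarrow0$, such that
$$\frac{d(z_j+t_jh,Z)}{t_j}\to d(h,L)\quad\text{uniformly for $h$ in bounded sets}. \tag{9}$$
It is the *tangent space* at $x^\circ$ if (9) holds with $z_j=x^\circ$ for every sequence $t_j\downarrow0$. These conditions concern only the set $Z$.

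**Theorem 4.1:** *Let the Lipschitz mapping $f:X\to\mathbb R^n$ be multi-regular near $x^\circ$, and let $L$ be a limiting tangent space to $Z$ at $x^\circ$. Then there are linearly independent $a_i\in\partial f_i(x^\circ)$, $i=1,\dots,n$, such that*
$$L=\bigcap_{i=1}^n\ker a_i .$$
*The operator $A=(a_1,\dots,a_n)$ satisfies $\|Ah\|\ge\hat r\,d(h,L)$ for all $h$. With $z_j,t_j$ as in (9), for every $\varepsilon>0$ there are infinitely many $j$ such that*
$$\mu\big(Ah,\ f(z_j+t_jh)/t_j\big)\ge\hat r\,d(h,L)-\varepsilon,\qquad\forall h\in B_1. \tag{10}$$

**Proof:** Define $F$ by (3) with $x_{ij}=z_j$. Near $x^\circ$ we have
$$\kappa^{-1}d(x,Z)\le\|f(x)\|\le\ell\,d(x,Z).$$
Together with (9), this gives $F^{-1}(0)=\tilde L$. By Lemma 2.2, Theorem 3.1(ii) applies on $\tilde X$ with $c=\hat r$. Let $\tilde A$ be the operator it provides, and let $A$ be its restriction to $X$.

The space $X/L$ embeds in the $n$-dimensional space $\tilde X/\tilde L$, so the two coincide. Consequently $A$ is surjective, $\ker A=L$, and $\tilde A[h_j]=\lim_{\mathcal U}Ah_j$. The lower bound for $\|Ah\|$ follows from (4) and (5).

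For $h\in X$, every quotient in (6) is a limit of difference quotients of $f_i$ in the direction $h$, with base points tending to $x^\circ$ and steps tending to $0$. It does not exceed the Clarke directional derivative of $f_i$ at $x^\circ$. Hence $a_i\in\partial f_i(x^\circ)$.

If (10) failed at some $h_j\in B_1$ for all large $j$, then (5) would fail at $[h_j]$. □

**Corollary 4.2:** *Let $f$ be Lipschitz and multi-regular near $x^\circ$.*

*(i) If $x^\circ$ is an isolated solution, then $\dim X=n$.*

*(ii) If $X=\mathbb R^N$ and $Z$ is, near $x^\circ$, the graph of a Lipschitz mapping on an open subset of $\mathbb R^d$, then $d=N-n$.*

*(iii) If $f$ vanishes near $x^\circ$ on $x^\circ+L$, where $L$ is a closed subspace, then $\operatorname{codim}L\ge n$.*

**Proof:** In (i) the tangent space is $\{0\}$. In (ii), Rademacher's theorem gives a $d$-dimensional tangent space at solutions arbitrarily close to $x^\circ$, and $f$ is multi-regular near these too. For (iii), apply Theorem 3.1(i) to $\tilde L$ and the mapping (3) with $x_{ij}=x^\circ$. □

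The Lyusternik–Graves theorem admits perturbations with a small Lipschitz constant. Inequality (10) allows perturbations that are only continuous.

**Theorem 4.3:** *Under the assumptions of Theorem 4.1, let $0<c<\hat r$. Then infinitely many $j$ have the following property: for every continuous $g:B_{t_j}(z_j)\to\mathbb R^n$ with $\sup\|g\|\le ct_j$, the equation $f(x)=g(x)$ has a solution in $B_{t_j}(z_j)$.*

**Proof:** Choose $\rho\in(0,1)$ and $\varepsilon>0$ with $\hat r\rho-\varepsilon>c$, and take $j$ satisfying (10). Let $D$ be the closed ball of radius $\rho$ in $X/L$.

Near each of its points, $D$ has an affine lifting into the open unit ball of $X$. A partition of unity glues these into a continuous lifting $s:D\to B_1$. Put
$$\Phi(\eta)=(f-g)(z_j+t_js(\eta))/t_j .$$
For $\|\eta\|=\rho$, (10) gives $\mu(As(\eta),\Phi(\eta))\ge\hat r\rho-\varepsilon-c>0$.

The mapping $\eta\mapsto As(\eta)$ is the restriction of the linear isomorphism $X/L\to\mathbb R^n$ induced by $A$. By (4), its linear homotopy to $\Phi$ has no zero on the boundary of $D$. Thus $\Phi$ has Brouwer degree $\pm1$ and vanishes somewhere in $D$. □

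**Corollary 4.4:** *Let $f$ be Lipschitz and multi-regular near $x^\circ$. Suppose that $Z$ has a tangent space at $x^\circ$, and let $0<c<\hat r$. For all small $t>0$ and every continuous $g:B_t(x^\circ)\to\mathbb R^n$ with $\sup\|g\|\le ct$, the equation $f(x)=g(x)$ has a solution in $B_t(x^\circ)$.*

Indeed, a sequence of exceptional radii tending to $0$ would contradict Theorem 4.3.

**Example 4.5** The radial extension of the Hopf fibration is
$$f(z,w)=\frac{(2z\bar w,\ |z|^2-|w|^2)}{\sqrt{|z|^2+|w|^2}}\in\mathbb C\times\mathbb R,\qquad(z,w)\in\mathbb C^2,\qquad f(0)=0.$$
It is Lipschitz and semialgebraic. Its derivative is uniformly surjective away from $0$, and it maps every Euclidean ball centred at $0$ onto the ball of the same radius. So it is metrically regular near $0$.

Yet its only zero is $0$. It has no continuous right inverse near $0$, because the Hopf fibration has no section.

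The mapping $(z,w,t)\mapsto(f(z^2/|z|,w),t)$ from $\mathbb R^5$ to $\mathbb R^4$ is also Lipschitz and metrically regular, with a single zero. On the unit sphere it is the suspension of a map of Hopf invariant $\pm2$, which is null-homotopic since $\pi_4(S^3)=\mathbb Z/2$. It can therefore be changed inside any ball $B_\rho$, by $O(\rho)$, so that it has no zeros. Thus Corollary 4.4 also fails under (1).

**Example 4.6** Let $f(u)=(u_3+|u_1|-|u_2|,\ u_3)$ on $\mathbb R^3$. To verify (2), first correct the second equation by changing $u_3$. Then correct the first by increasing $|u_1|$ or $|u_2|$. So $f$ is multi-regular.

Its generalized Jacobian at $0$ contains the matrix with both rows $(0,0,1)$, so the full rank condition fails. The set $Z$ consists of two crossing lines and has no tangent space at $0$. Both lines are limiting tangent spaces there.

## 5. B-differentiable systems

Theorem 4.1 does not assert that tangent spaces exist. For B-differentiable equations, which include the semismooth ones in finite dimensions, they exist generically.

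**Theorem 5.1:** *Let $f$ be Lipschitz and multi-regular near $x^\circ$, and B-differentiable at every solution near $x^\circ$. Then there are an open neighbourhood $U$ of $x^\circ$ and a dense $G_\delta$ subset $Z_0$ of $Z\cap U$ such that, for every $z\in Z_0$:*

*(i) $L=\{h:f'(z;h)=0\}$ is a closed subspace of codimension $n$, and it is the tangent space to $Z$ at $z$;*

*(ii) for any $n$-dimensional complement $H$ of $L$, the set $Z-z$ is, near $0$, the graph of a Lipschitz mapping from a neighbourhood of $0$ in $L$ into $H$.*

**Proof:** Choose $U$ so that the assumptions hold at every point of $Z\cap U$. For $z\in Z$ put $f^{z,t}(h)=f(z+th)/t$.

We begin with Osgood's classical category argument. For positive integers $p,q$, let $Z_{pq}$ consist of those $z\in Z\cap U$ for which
$$\|f^{z,t}(h)-f^{z,s}(h)\|\le1/p,\qquad\forall h\in B_p,\quad s,t\in(0,1/q].$$
These sets are relatively closed, and for each $p$ they cover $Z\cap U$. By Baire's theorem,
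$$Z_0=\bigcap_p\bigcup_q\operatorname{int}Z_{pq}$$
is a dense $G_\delta$ set, where interiors are taken in $Z\cap U$.

Fix $z\in Z_0$ and $p$, and choose $q$ with $z\in\operatorname{int}Z_{pq}$. Compare $f^{z',t}$ successively with $f^{z',1/q}$, $f^{z,1/q}$ and $f'(z;\cdot)$. For $z'\in Z$ near $z$ and $t\le1/q$, the total error on $B_p$ is at most $2/p+q\ell\|z'-z\|$. Hence
$$f^{z',t}\to f'(z;\cdot)\quad\text{uniformly on bounded sets, as }Z\ni z'\to z,\ t\downarrow0. \tag{11}$$

Let $v\in L$. By (1) there are $v_t\to v$ with $z+tv_t\in Z$. The identity $f^{z+tv_t,t}(h)=f^{z,t}(h+v_t)$ and (11) give
$$f'(z;h)=f'(z;h+v)\qquad\text{for all }h.$$
Taking $h\in L$ and $h=-v$ shows that the closed cone $L$ is a subspace. By Lemma 2.2(ii), $f'(z;\cdot)$ is $c$-regular for some $c>0$. So $\operatorname{codim}L=n$ by Theorem 3.1, and $\|f'(z;h)\|\ge c\,d(h,L)$ by Lemma 2.1(i).

Combining this estimate with (11) and (1), we get
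$$d(z''-z',L)=o(\|z''-z'\|),\qquad d(z'+v,Z)=o(\|v\|), \tag{12}$$
as $z',z''\to z$ in $Z$ and $v\to0$ in $L$. With $z'=z$, these relations show that $L$ is the tangent space. This proves (i).

Let $P$ be the projection onto $L$ along $H$. The first relation in (12) shows that, near $0$, the set $Z-z$ is a Lipschitz graph over a subset of $L$.

To see that this subset is a neighbourhood of $0$, use Lyusternik's iteration. Given a small $v\in L$, put $z_0=z$ and $v_k=v-P(z_k-z)$. By the second relation in (12), choose $z_{k+1}\in Z$ with
$$\|z_{k+1}-z_k-v_k\|\le\frac{\|v_k\|}{2(1+\|P\|)}.$$
Then $\|v_{k+1}\|\le\|v_k\|/2$, and all $z_k$ stay within $3\|v\|$ of $z$. They converge to a point $z'\in Z$ with $P(z'-z)=v$. □

Applying Corollary 4.4 at points of $Z_0$ gives a conclusion at $x^\circ$ itself, whether or not $Z$ has a tangent space there.

**Corollary 5.2:** *Under the assumptions of Theorem 5.1, for every $\rho>0$ there is $\varepsilon>0$ such that $f(x)=g(x)$ has a solution in $B_\rho(x^\circ)$ whenever $g:B_\rho(x^\circ)\to\mathbb R^n$ is continuous and $\sup\|g\|\le\varepsilon$.*

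**Remark 1:** In finite dimensions, locally Lipschitz semialgebraic mappings are B-differentiable. So the solution set of a multi-regular system of $n$ such scalar equations in $\mathbb R^N$ has dimension $N-n$ at every point near $x^\circ$.

## 6. Lipschitz selections of solutions

Condition (2) provides a common correction $h$ for each collection of perturbations separately. We now choose these corrections coherently. Below, *definable* means definable in an o-minimal structure on the real field. Semialgebraic mappings are the basic example.

**Theorem 6.1:** *Let $f=Q\circ G$ near $x^\circ$, where $G:X\to\mathbb R^N$ is strictly differentiable at $x^\circ$ and $Q:\mathbb R^N\to\mathbb R^n$ is locally Lipschitz and definable. Suppose that $f$ is multi-regular near $x^\circ$. Then there is a Lipschitz mapping $\xi$ from a neighbourhood of $(x^\circ,\dots,x^\circ,0)\in X^n\times\mathbb R^n$ into $X$, vanishing at this point, such that*
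$$f_i\big(x_i+\xi(x_1,\dots,x_n,y)\big)=y_i,\qquad i=1,\dots,n .$$
*Its values can be taken in a subspace of dimension at most $n+1$.*

In particular, $y\mapsto x^\circ+\xi(x^\circ,\dots,x^\circ,y)$ is a Lipschitz right inverse of $f$ through $x^\circ$.

The proof finds a ray along which the system behaves like a square one. For square systems we need the following auxiliary fact. Its last step is the mean value argument familiar from Clarke's inverse function theorem [4].

**Lemma 6.2:** *Let $\dim E=n$ and let $F:E\to\mathbb R^n$ be $c$-regular with $F(0)=0$. Then $\|F(h)\|\ge c\|h\|$ for all $h\in E$.*

**Proof:** Let $D_i$ be the set of gradients of $F_i$ at its points of differentiability. By Lemma 2.1(iii),
$$\Big\|\sum\lambda_ib_i\Big\|\ge c\sum|\lambda_i|\qquad\text{for all }b_i\in D_i .$$
The sets $D_i$ are bounded. So, in a fixed basis, $|\det(b_1,\dots,b_n)|\ge\gamma$ on $\prod D_i$ for some $\gamma>0$.

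We show that the sign of the determinant is constant. Fix $k$ and $b_i=\nabla F_i(x_i)$ for $i\ne k$. Let $v$ span their common kernel. Given $x\in E$ and a small $\tau$ of either sign, the global form of (2) gives $h=O(|\tau|)$ with
$$F_i(x_i+h)=F_i(x_i)\quad(i\ne k),\qquad F_k(x+h)=F_k(x)+\tau .$$
Then $b_i(h)=o(|\tau|)$ for $i\neq k$. So $h=sv+o(|\tau|)$ with $s=O(|\tau|)$, and $F_k(x+sv)=F_k(x)+\tau+o(|\tau|)$.

Thus $F_k$ has no local extremum on any line parallel to $v$, and is strictly monotone on each of them. The direction of monotonicity is the same on all these lines, because $F_k(x+v)-F_k(x)$ is continuous and never zero. Hence $b_k(v)$, and with it the determinant, has one sign for all $b_k\in D_k$. Changing one row at a time proves the claim.

By multilinearity, $|\det|\ge\gamma$ on $\prod\overline{\operatorname{conv}}\,D_i$. By Lebourg's mean value theorem [4], $F_i(h)=b_i(h)$ for some $b_i\in\overline{\operatorname{conv}}\,D_i$. Therefore $F^{-1}(0)=\{0\}$, and Lemma 2.1(i) completes the proof. □

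We also use the existence of definable Thom stratifications [12]. Let $\tau$ be a continuous definable function on a definable set. The set admits a finite $C^1$ stratification, compatible with any finite family of definable subsets, such that $\tau$ is $C^1$ of constant rank on each stratum and the following holds. If points $q_j$ of a stratum $S$ tend to a point $q$ of a stratum $S'$, then every limit of the spaces $\ker d(\tau|_S)(q_j)$ contains $\ker d(\tau|_{S'})(q)$.

**Proof of Theorem 6.1:** Assume that $x^\circ=0$, $G(0)=0$ and $Q(0)=0$. Put $J=\nabla G(0)$ and $Q_t(u)=Q(tu)/t$ for $t>0$. As $t\downarrow0$, the mappings $Q_t$ converge uniformly on bounded sets to a definable, positively homogeneous mapping $Q_0$. The mapping $f$ is B-differentiable at $0$, with $f'(0;\cdot)=Q_0\circ J$.

*Step 1: choice of a ray.* Let $T=\{u\in JX:Q_0(u)=0\}$. Take a Thom stratification of
$$\{(t,u,Q_t(u)):\ 0\le t\le1,\ u\in\mathbb R^N\}$$
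for the function $t$, compatible with $\{t=0\}$ and $\{0\}\times T\times\{0\}$. Let $\{0\}\times M\times\{0\}$ be a stratum of maximal dimension in the latter set. Then $M$ is relatively open in $T$.

Choose $u_0\in M$, and let $V\subset JX$ be the tangent space to $M$ at $u_0$. Since $T$ is a cone, $u_0\in V$. Choose $e\in X$ with $Je=u_0$, and put $L=J^{-1}(V)$. Then $e\in L$, and $f(te)=o(t)$ as $t\downarrow0$.

The subspace $L$ is the tangent space at $e$ to $J^{-1}(T)$, which is the zero set of $Q_0\circ J$. This mapping is $\hat r$-regular by Lemma 2.2(ii). Theorem 4.1 gives $\operatorname{codim}L=n$.

*Step 2: approximate invariance along $V$.* Suppose that $t_j\downarrow0$, $u_j\to u_0$, and $Q_{t_j}$ is differentiable at $u_j$. Pass to a subsequence for which the corresponding graph points lie in one stratum. A vector tangent to this stratum and annihilated by $dt$ is tangent to the graph of $Q_{t_j}$. So it has the form $(0,w,\nabla Q_{t_j}(u_j)w)$.

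Along a further subsequence, Thom's condition gives, for each $v\in V$, vectors $w_j\to v$ with $\nabla Q_{t_j}(u_j)w_j\to0$. The derivatives are bounded, so their restrictions to $V$ tend to $0$. By Rademacher's theorem, integration along almost every segment parallel to $v$, and continuity, we obtain
$$Q_t(u+v)-Q_t(u)=o(\|v\|)\qquad\text{as }t\downarrow0,\ u\to u_0,\ V\ni v\to0. \tag{13}$$

*Step 3: a lower estimate near the ray.* Put $\Omega_\rho=\{t(e+u):0<t<\rho,\ \|u\|<\rho\}$. We claim that for every $\varepsilon>0$ there is $\rho>0$ such that
$$\max_i|f_i(x_i+h)-f_i(x_i)|\ge\hat r\,d(h,L)-\varepsilon\|h\| \tag{14}$$
whenever $x_i,\,x_i+h\in\Omega_\rho$ for all $i$.

Otherwise (14) fails for $\rho=1/j$ at some $x_{ij}$ and $h_j$. Put $s_j=\|h_j\|$. Then $0<s_j\to0$ and $\varepsilon s_j<\hat r\,d(h_j,L)$.

Write $x_{ij}$ and $x_{ij}+h_j$ in the form $t(e+u)$, and let $\tau_{ij}$ be the larger of the two values of $t$. Since $e\in L$, we have $d(h_j,L)\le2\tau_{ij}/j$. Therefore
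$$s_j=o(\tau_{ij}),\qquad x_{ij}=\tau_{ij}(e+o(1)).$$

Define $F$ by (3), with base points $x_{ij}$ and scales $s_j$. Take bounded sequences $w_j\in X$ and $v_j\in L$, and put $x_j=x_{ij}+s_jw_j$. Strict differentiability gives
$$G(x_j)=\tau_{ij}(u_0+o(1)),\qquad G(x_j+s_jv_j)=G(x_j)+s_jJv_j+o(s_j).$$
Since $Jv_j\in V$, relation (13) with $t=\tau_{ij}$ yields $f_i(x_j+s_jv_j)-f_i(x_j)=o(s_j)$.

Thus $F$ is $\tilde L$-invariant, and it induces an $\hat r$-regular mapping on the $n$-dimensional space $\tilde X/\tilde L$. Lemma 6.2 gives $\|F(h)\|\ge\hat r\,d(h,\tilde L)$. At $h=[h_j/s_j]$ this contradicts the failure of (14).

*Step 4: the selection.* Let $H$ be an $n$-dimensional complement of $L$. Choose $\gamma>0$ with $\hat r\,d(h,L)\ge2\gamma\|h\|$ on $H$, and take $\rho$ from (14) for $\varepsilon=\gamma$. Fix
$$K>\max\{4/\rho,\ 8(\ell+1)/(\gamma\rho)\}.$$
For a small nonzero $p=(x_1,\dots,x_n,y)$, measured in the maximum norm, put $t=K\|p\|$ and
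$$\Phi_p(h)=\big(f_i(x_i+te+h)-y_i\big)_{i=1}^n,\qquad h\in H\cap B_{\rho t/2}.$$
All the arguments of the $f_i$ lie in $\Omega_\rho$. So (14) gives
$$\|\Phi_p(h)-\Phi_p(h')\|\ge\gamma\|h-h'\|. \tag{15}$$
Also, for small $p$,
$$\|\Phi_p(0)\|\le(\ell+1)t/K+\|f(te)\|<\gamma\rho t/4 .$$

By (15) and invariance of domain, the image of $\Phi_p$ contains the open ball of radius $\gamma\rho t/2$ about $\Phi_p(0)$. Hence $\Phi_p$ has a unique zero $h(p)$, and $\|h(p)\|<\rho t/4$. Define
$$\xi(p)=K\|p\|e+h(p),\qquad\xi(0)=0 .$$

For $p'$ close to $p\ne0$, the point $h(p)$ lies in the domain of $\Phi_{p'}$. By (15),
$$\gamma\|h(p)-h(p')\|\le\|\Phi_{p'}(h(p))-\Phi_p(h(p))\|\le(1+\ell+\ell K\|e\|)\,\|p-p'\| .$$
Together with $\|\xi(p)\|=O(\|p\|)$, this bounds the pointwise Lipschitz constant of $\xi$ uniformly on a ball about $0$. So $\xi$ is Lipschitz on that ball. Its values lie in $\mathbb Re+H$. □

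**Remark 1:** The dimension $n+1$ cannot be reduced to $n$. In Example 4.6, no plane through $0$ is mapped onto a neighbourhood of $0$. On the plane $\{u_3=0\}$ the second component vanishes. Any other plane meets $\{u_3=0\}$ in a line, on which $|u_1|-|u_2|$ does not change sign.

**Remark 2:** We do not know whether Corollary 5.2 holds for every multi-regular system of scalar Lipschitz equations. By Theorem 4.3, the solution set of a counterexample could have no limiting tangent space at the reference point.
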